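# ON THE MONOTONICITY OF THE INTEGRAL CONVERGENCE OF ESTIMATES OF PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f_n$ be any estimate of a density $f$ on $R^d$, based on $n$ independent observations, such that $E\int|f_n-f|\to0$ for all $f$. We show that this convergence cannot be monotone for all $f$: for some bounded density there are arbitrarily large sample sizes after which the expected error nearly doubles. For bounded densities in periodic Sobolev balls, an estimate that is itself a density can have a monotone expected $L_1$ error and attain the minimax rate at every smoothness in $[s,t]$ if and only if $t\le4s$.

Recursive estimates are treated in the last part of the paper. They show that the factor 2 is best possible, and that among the $L_p$ norms, $1\le p<\infty$, exactly one permits monotone convergence for all densities in $L_p$, namely $L_2$.

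## 1. *Introduction.*

Suppose that independent observations $X_1,X_2,\ldots$ from an unknown density $f$ on $R^d$ arrive one at a time. The estimate of Wolverton and Wagner [18] and Yamato [19],

(1) $$f_n(x)=n^{-1}\sum_{i=1}^n h_i^{-d}K((x-X_i)/h_i),$$

can be updated at each arrival. Devroye [6] proved that for suitable $K$ and $\{h_n\}$ its $L_1$ error tends to 0 with probability one (w.p.1) for *all* densities, and he argued that $L_1$ is the proper space for the problem. One updates an estimate in the hope of improving it. We ask whether any estimate, recursive or not, can be consistent for all densities and never become worse on the average as the sample grows.

An *estimate* is a sequence of real measurable functions $f_n$ of $x,X_1,\ldots,X_n$ and possibly of an independent randomizing variable. It is *proper* if every $f_n$ is a density in $x$. For $1\le p<\infty$ we write

$$J_n=\|f_n-f\|_p,\qquad R_n(f)=(E_f\{J_n^p\})^{1/p}.$$

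The estimate is *consistent* at $f$ if $R_n(f)\to0$, and *monotone* at $f$ if $R_{n+1}(f)\le R_n(f)$ for all $n$. A kernel estimate with a fixed bandwidth is monotone by convexity, but it is not consistent for all densities.

In classification, Devroye, Györfi and Lugosi [8] conjectured that no universally consistent rule has a monotone probability of error. Pestov [14] disproved this, and Bousquet et al. [2] showed that every rule can be converted into a monotone one. Their method compares the errors of two candidates on held-out data, which cannot be done for the $L_1$ errors of two densities. For particular parametric procedures, see Loog, Viering and Mey [13] and Sellke and Yin [16]. To our knowledge, the question for nonparametric density estimates has not been settled.

The answer is governed by the constant

(2) $$\gamma_p=\sup_Z\|Z-EZ\|_p/\|Z\|_p,$$

where $Z$ ranges over the nonzero random variables in $L_p$. Clearly $\gamma_2=1$ and $\gamma_p\le2$, and indicators of rare events give $\gamma_1=2$. For all other $p$ we have $\gamma_p>1$. Indeed, if $Y$ equals $2$ and $-1$ with probabilities $1/3$ and $2/3$, then $EY=0$, while $E|Y-c|^p$ has a nonzero derivative at $c=0$. The value of $\gamma_p$ can be found in [9], [17].

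We show that for $p\ne2$, every estimate that is consistent for all densities in $L_p$ has, at some density, infinitely many increases of its error by a factor approaching $\gamma_p$ (Theorem 1). A recursive histogram shows that $\gamma_p$ cannot be enlarged (Theorem 3). In $L_2$, the estimate (1) with a normal kernel and $h_n=cn^{-a}$, $0<a<1/d$, is monotone from a sample size that does not depend on $f$ (Theorem 4).

The difficulty is not confined to rough densities. In Theorem 2 we prove that a proper estimate can be monotone in $L_1$ and adapt to all Sobolev smoothness orders in $[s,t]$ exactly when $t\le4s$. This should be compared with the range $[s,2s]$ over which $L_2$ confidence balls can adapt ([4], [15]).

Several ingredients have precedents. Fixing finitely many sample sizes and then altering the distribution imperceptibly is familiar from Devroye [7] and Adams and Nobel [1]. A factor 2 occurs in the different problem of competing with the best density in a given class ([3], [5]). Shargorodsky and Sharia [17] identify $\gamma_p$ as the best constant in the bounded compact approximation property of $L_p$, which is a linear and deterministic relative of Theorem 1. In Theorem 2 we use the random perturbations of minimax testing [11], levelwise thresholding [12], the estimate of the loss from [15], and the idea of changing an estimate only when an improvement is certified [2].

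## 2. *Main Results.*

Let $Q=[0,1]^d$. A density on $Q$ is understood to vanish elsewhere.

THEOREM 1. *Let $1\le p<\infty$, $p\ne2$. Let $f_n$ be any estimate that is consistent at every infinitely differentiable density on $Q$ with values in $[1/2,3/2]$. Then there are a continuous density $f$ on $Q$ with values in $[1/2,3/2]$ and integers $n_1<m_1<n_2<m_2<\cdots$ such that*

$$R_{m_k}(f)/R_{n_k}(f)\to\gamma_p\qquad\text{and}\qquad J_{m_k}/J_{n_k}\to\gamma_p\quad w.p.1 .$$

*For $p=1$ both limits equal 2.*

*Proof of Theorem 1.* Trigonometric polynomials are dense in $L_p[0,1]$. We can thus pick real trigonometric polynomials $Z_k$ of period one for which the ratio in (2) exceeds 1 and tends to $\gamma_p$. Their means are nonzero, and we scale them to have mean one. Then $\|Z_k\|_\infty\ge\|Z_k\|_p\ge1$. Put

$$\varepsilon_0=1/2,\qquad\delta_k=\varepsilon_{k-1}/(2\|Z_k\|_\infty),\qquad\varepsilon_k=2^{-k}\delta_k .$$

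Let $y$ be the first coordinate of $x\in Q$. Starting from $g_0=1$, define

$$g_k'=g_{k-1}+\delta_k\cos(2\pi\lambda_ky),\qquad g_k=g_{k-1}+\delta_k\cos(2\pi\lambda_ky)Z_k(\mu_ky),$$

where $0<\lambda_k<\mu_k$ are integers. However these are chosen, $g_k'$ and $g_k$ are densities on $Q$ with values in $[1/2,3/2]$. Also, $g_k$ converges uniformly to a continuous density $f$ with $\|f-g_k\|_\infty\le\varepsilon_k$.

Consider the following conditions on the density $g$ of the data:

(3) $$E_g\{\|f_{n_k}-g_{k-1}\|_p^p\}<\varepsilon_k^p,$$

(4) $$E_g\{\|f_{m_k}-g_k'\|_p^p\}<\varepsilon_k^p .$$

Assume that all choices with index less than $k$ have been made, and that $g=g_{k-1}$ satisfies (3) and (4) for those indices. We make four further choices.

First, by consistency, take $n_k>m_{k-1}$ (with $m_0=0$) such that $g_{k-1}$ satisfies (3).

Second, $g_k'$ tends weakly to $g_{k-1}$ as $\lambda_k\to\infty$. By Lemma 1 (see Appendix) we can fix $\lambda_k$ such that $g_k'$ satisfies the finitely many conditions imposed so far.

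Third, by consistency, take $m_k>n_k$ such that $g_k'$ satisfies (4).

Fourth, recall that $\int_0^1F(y)G(\mu y)\,dy\to\int_0^1F\int_0^1G$ as $\mu\to\infty$, for integrable $F$ and bounded $G$ of period one. Hence $g_k$ tends weakly to $g_k'$ as $\mu_k\to\infty$. Moreover, with $b=\|\cos2\pi y\|_p$,

$$\|g_k-g_{k-1}\|_p\to d_k=b\delta_k\|Z_k\|_p,\qquad\|g_k-g_k'\|_p\to d_k'=b\delta_k\|Z_k-1\|_p .$$

Fix $\mu_k$ so large that both norms are within $\varepsilon_k$ of their limits and, by Lemma 1, $g_k$ satisfies all conditions imposed so far. This completes the induction.

By Fatou's lemma, $f$ satisfies (3) and (4) for every $k$, with $\le$ in place of $<$. Now,

$$|J_{n_k}-d_k|\le\|f_{n_k}-g_{k-1}\|_p+2\varepsilon_k,\qquad|J_{m_k}-d_k'|\le\|f_{m_k}-g_k'\|_p+2\varepsilon_k .$$

Both right-hand sides have norm at most $3\varepsilon_k$ in $L_p(P)$, and $\sum\varepsilon_k/d_k\le\sum2^{-k}/b<\infty$. Since $d_k'/d_k\to\gamma_p$, we conclude that $J_{n_k}/d_k\to1$ and $J_{m_k}/d_k\to\gamma_p$, both in $L_p(P)$ and w.p.1. ∎

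*Remark 1. (Typical densities).* Let $p=1$, and let $f_n$ be proper and consistent for all densities. Then $|R_n(f)-R_n(g)|\le(n+1)\|f-g\|_1$. Hence the set

$$O_k=\{f:\ R_m(f)>(2-1/k)R_n(f)\text{ for some }m>n>k\}$$

is open in the complete metric space of all densities on $R^d$. It is also dense: one step of the construction, with $\delta$ and $\varepsilon/\delta$ small, can be started from any density that is bounded away from zero on $Q$. Thus the error nearly doubles infinitely often at all densities outside a set of the first category.

We turn to smooth densities, and take $p=1$ for the rest of this section. Let $\mathcal C$ be the set of densities on $Q$ bounded by $3/2$. Let $\theta_k$, $k\in Z^d$, be the Fourier coefficients of $f$, and let $|k|$ be the maximum norm. For a fixed $L>0$ and all $r>0$, define

$$F_r=\Big\{f\in\mathcal C:\ \sum_k|k|^{2r}|\theta_k|^2\le L^2\Big\},\qquad\psi_r(n)=n^{-r/(2r+d)} .$$

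The balls $F_r$ decrease with $r$, and $\psi_r$ is the usual minimax rate. We call an estimate *rate optimal at $r$* if $\sup_{f\in F_r}R_n(f)=O(\psi_r(n))$.

THEOREM 2. *Let $0<s\le t$. A proper estimate that is monotone at every $f\in F_s$ and rate optimal at every $r\in[s,t]$ exists if and only if $t\le4s$. More precisely:*

*(i) Let $2s<r<t/2$, and let $f_n$ be proper and rate optimal at $r$ and at $t$. For every $\varepsilon>0$ and all large $n$, there are $m>n$ and $f\in F_s$ with $R_m(f)>(2-\varepsilon)R_n(f)$.*

*(ii) For every $u\ge2s$ there is a proper nonrandomized estimate that is monotone at every $f\in F_s$ and rate optimal at every $r\in[s,2s)\cup[u,2u]$.*

*Proof of Theorem 2.* The first assertion follows from (i), and from (ii) with $u=2s$.

*Part (i).* Choose numbers

$$1/t<a<a'<1/(2r),\qquad1/r<b<b'<1/(2s).$$

Given $n$, define $\delta$ by $n=\delta^{-2-da}$. Let $m=\lceil\delta^{-2-db}\rceil$, and let $\lambda\sim\delta^{-2a'}$ and $\mu\sim\delta^{-2b'}$ be even integers. For large $n$ we have $m>n$ and $\mu>\lambda$. As $n\to\infty$, for some $\kappa>0$,

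(5) $$\psi_t(n)=\delta^{1+2\kappa},\qquad\psi_r(m)=o(\delta),$$

(6) $$\delta\lambda^r\to0,\qquad\delta\mu^s\to0,\qquad n^2\delta^4/\lambda^d\to0,\qquad m^2\delta^4/\mu^d\to0 .$$

Fix $0<\eta<1/4$. Take an infinitely differentiable $\phi$ supported in the interior of $Q$, with $0\le\phi\le1$ and $\int\phi\ge1-\eta$, and extend it periodically.

We define two independent random step functions $S$ and $W$ on $Q$, constant on the grid cubes of side $1/\lambda$ and $1/\mu$ respectively. On the half of $Q$ where the first coordinate is less than $1/2$, the values of $S$ are independent fair signs. On the same half, the values of $W$ are independent, equal to $1/\eta$ with probability $\eta$ and to 0 otherwise. The other half receives a translated copy of $W$ and of $-S$. Put

$$Z(x)=1+(W(x)-1)\phi(\mu x),$$

$$g(x)=1+\delta S(x)\phi(\lambda x),\qquad f(x)=1+\delta S(x)\phi(\lambda x)Z(x).$$

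Both $g$ and $f$ integrate to one. The derivatives of order $k$ of $g-1$ and $f-1$ are $O(\delta\lambda^k)$ and $O(\delta\mu^k)$. Interpolating between integer orders by Hölder's inequality, we see that the sums defining $F_r$ for $g$ and $F_s$ for $f$ are $O(\delta^2\lambda^{2r})$ and $O(\delta^2\mu^{2s})$. By (6), $g\in F_r$ and $f\in F_s$ for all $S,W$ once $n$ is large.

Write $\mathbf A$ for the average over $S$ and $W$. We have $0\le Z\le1/\eta$, $\mathbf AZ(x)=1$ and $\mathbf A|W(x)-1|=2(1-\eta)$. Therefore

(7) $$\mathbf A\|f-1\|_1\le\delta,\qquad\mathbf A\|f-g\|_1\ge2(1-\eta)(1-2\eta)\delta\ge(2-6\eta)\delta,$$

where 1 denotes the uniform density on $Q$.

Consider sample size $n$. Fix $W$, and let $\Lambda$ be the likelihood ratio of the mixture over $S$ with respect to the uniform density. By Lemma 2 with $M=\lambda^d/2$ and by (6), $E_1\{\Lambda^q\}$ is bounded for each fixed integer $q\ge2$, uniformly in $W$. Since $\|f_n-1\|_1\le2$, splitting according to whether $\Lambda\le\delta^{-\kappa}$ gives

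$$E_1\{\Lambda\|f_n-1\|_1\}\le\delta^{-\kappa}R_n(1)+2\delta^{\kappa(q-1)}E_1\{\Lambda^q\}.$$

Take $q$ with $\kappa(q-1)>1$. Since $1\in F_t$, the right side is $o(\delta)$ by (5). Together with (7) this yields

(8) $$\mathbf AR_n(f)\le\delta+o(\delta).$$

Consider next sample size $m$. Fix $S$, and let $\Lambda$ be the likelihood ratio of the mixture over $W$ with respect to $g$. By Lemma 2 with $M=\mu^d/2$ and by (6), $E_g|\Lambda-1|\le(E_g\Lambda^2-1)^{1/2}\to0$ uniformly in $S$. Let $T=\min(\|f_m-g\|_1,\delta/\eta)$. Then, by (5),

$$E_g\{\Lambda T\}\le R_m(g)+(\delta/\eta)E_g|\Lambda-1|=o(\delta).$$

Since $\|f-g\|_1\le\delta/\eta$, we have $\|f_m-f\|_1\ge\|f-g\|_1-T$. Hence

(9) $$\mathbf AR_m(f)\ge(2-6\eta)\delta-o(\delta).$$

By (8) and (9), for large $n$ some realization of $f$ has $R_m(f)>(2-7\eta)R_n(f)$.

*Part (ii).* The estimate will carry a deliberate error, which serves as a reserve. It is allowed to move for two reasons: the move is paid for by lowering the reserve, or the move is certified to be an improvement. The first mechanism handles $[u,2u]$ and the second handles $[s,2s)$.

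We work in stages $j$, with $N=2^j$. Constants $C$ depend only on $d,L,s,u$, and on $r$ where it appears. Let $f\in F_s$.

Lemma 4 provides $g_j\in\mathcal C$ and a reserve $0\le\rho_j\le C\psi_u(N)$, both computed from $X_1,\ldots,X_N$, such that

(10) $$\|g_j-g_{j-1}\|_2+\rho_j-\rho_{j-1}\le10(\zeta_{j-1}+\zeta_j),$$

(11) $$\|g_j-f\|_2+\rho_j\le\Delta+10\zeta_j+C\psi_r(N)\qquad\text{if }f\in F_r,\ r\ge s .$$

Here $\zeta_j\ge0$ and $E\zeta_j\le C\psi_{2u}(N)$. The number $\Delta=\Delta(f)\ge0$ does not depend on $j$, and it vanishes on $F_u$.

The same lemma with $s$ in place of $u$ provides a second sequence $q_j\in\mathcal C$ with

(12) $$E\|q_j-f\|_2\le C\psi_r(N)\qquad\text{if }f\in F_r,\ s\le r\le2s .$$

Put $e_j=j\psi_{2s}(N)$. For large $j$, Lemma 5 provides statistics $\Delta_j$ and $\omega_j$ of $X_1,\ldots,X_{2N}$ for which the event

$$\Omega_j=\{|\Delta_j-\Delta|\le e_j,\quad\|q_j-f\|_2\le\omega_j\le\|q_j-f\|_2+2e_j\}$$

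has probability at least $1-2/N$. Since $e_{j+1}/e_j$ tends to a limit below 1, there is an integer $w\ge1$ such that, for all large $j$, $e_j$ is decreasing and $e_j\ge3e_{j+w}$.

*The construction.* The procedure has two modes, *tracking* and *waiting*. It starts in the tracking mode at a large stage $j_0$. At a stage $j>j_0$ the mode is set to tracking if $\Delta_j\le2e_j$, is set to waiting if $\Delta_j>4e_j$, and is otherwise unchanged. Define $G_j\in\mathcal C$ and $\tilde\rho_j$ as follows.

- When tracking, let $G_j=g_j$ and $\tilde\rho_j=\rho_j$.
- When waiting, let $\tilde\rho_j=0$. Let $G_j=q_j$ if $\|G_{j-1}-q_j\|_1>2\omega_j$, and let $G_j=G_{j-1}$ otherwise.

Put $\pi_j=\tilde\rho_j+A\psi_{2u}(N)$. The constant $A$ is chosen below, and $j_0$ is then taken so large that $\pi_j\le1$ for all $j\ge j_0$.

By comparing the first coordinates of $X_{2N+1},\ldots,X_{4N}$ in pairs we obtain $N$ fair bits. They give a variable $U$, uniform on $\{i2^{-N}:0\le i<2^N\}$ and independent of $(G_j,\pi_j)$. Fix a density $g^*$ that vanishes on $Q$. For $4N\le n<8N$, let $f_n=g^*$ if $U<\pi_j$, and $f_n=G_j$ otherwise. For $n<2^{j_0+2}$ let $f_n=g^*$, which has the largest possible error, 2.

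Let $z_j=\|G_j-f\|_1$. Since both densities are in $\mathcal C$, we have $z_j=2\int\max(G_j,f)-2\le1$. For $4N\le n<8N$,

(13) $$|R_n(f)-EV_j|\le2^{1-N},\qquad\text{where }V_j=z_j+\pi_j(2-z_j).$$

The $L_1$ norm on $Q$ is at most the $L_2$ norm. So if $\Omega_j$ occurs and stage $j$ is waiting, the triangle inequality gives

(14) $$z_j\le z_{j-1}\qquad\text{and}\qquad z_j\le3\omega_j .$$

*The rates.* Let $j>j_0$ and $f\in F_r$. If $u\le r\le2u$, then $\Delta=0$, so on $\Omega_j$ the mode is tracking and (11) applies. If $s\le r<2s$, then $e_j=O(\psi_r(N))$. On $\Omega_j$, either the mode is tracking, in which case $\Delta\le5e_j$ and (11) applies, or it is waiting, and (12) and (14) apply. The complement of $\Omega_j$ contributes $O(1/N)$. In each case $EV_j=O(\psi_r(N))$ uniformly over $F_r$, and (13) gives rate optimality.

*Monotonicity.* We first show that a change from waiting to tracking at stage $j$ has probability at most $C/N$. Suppose that it takes place, and that $\Omega_i$ occurs for all $i>j_0$ with $j-w\le i\le j$. Then $\Delta_j\le2e_j$, so $\Delta\le3e_j$. For all these $i$ we get $\Delta_i\le4e_i$, so none of them sets the mode to waiting. If $j-w>j_0$, then also $\Delta_{j-w}\le3e_j+e_{j-w}\le2e_{j-w}$. Thus the mode is tracking at stage $\max(j_0,j-w)$ and remains so through stage $j-1$, a contradiction. The probability in question is therefore at most $\sum_{i\ge j-w}2^{1-i}\le C/N$.

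Now put $x=z_j-z_{j-1}$ and $y=\tilde\rho_j-\tilde\rho_{j-1}$. Since $1\le2-z_{j-1}\le2$,

$$V_j-V_{j-1}=(1-\pi_j)x+(2-z_{j-1})(\pi_j-\pi_{j-1})\le x_++y+y_+-A\big(\psi_{2u}(N/2)-\psi_{2u}(N)\big).$$

If stages $j-1$ and $j$ are both tracking, then $x_++y+y_+\le20(\zeta_{j-1}+\zeta_j)$ by (10). If stage $j$ is waiting and $\Omega_j$ occurs, then $x\le0$ by (14), and $y\le0$. The remaining cases have probability at most $C/N$, and always $x_++y+y_+\le3$. Consequently,

$$EV_j-EV_{j-1}\le\big(C-A(2^{2u/(4u+d)}-1)\big)\psi_{2u}(N),$$

where $C$ does not depend on $A$ or $j_0$. The errors in (13) at stages $j-1$ and $j$ are also at most $C\psi_{2u}(N)$. For $A$ large enough, $R_n(f)$ therefore decreases from each stage to the next. It is constant within a stage, and the proof is complete. ∎

*Remark 2. (The number four).* At a given sample size, one can estimate over $F_{2s}$ to the accuracy at which a perturbation in $F_s$ just becomes detectable. This accounts for the range $[s,2s]$ for confidence balls. To force an increase of the error, one has to hide two perturbations in succession, and each costs a factor 2 in smoothness. In particular, a proper estimate that is rate optimal at every $r>0$ nearly doubles its error somewhere in every ball $F_s$, however large $s$ is.

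## 3. *A Note on Recursive Estimates.*

We now show that Theorem 1 cannot be improved. Let $k_i=\lfloor(\log_2i)/(8d)\rfloor$, and divide $B_i=[-2^{k_i},2^{k_i})^d$ into dyadic cubes of side $2^{-k_i}$. Let $K_i$ be the uniform density on the cube containing $X_i$ if $X_i\in B_i$, and the uniform density on $B_i$ otherwise. With $H_n=\sum_{i\le n}1/i$, define the proper recursive estimate

(15) $$f_n=H_n^{-1}\sum_{i=1}^nK_i/i .$$

THEOREM 3. *For every $1\le p<\infty$ and every density $f\in L_p(R^d)$, the estimate* (15) *is consistent, and*

$$\limsup_{n\to\infty}\ \sup_{m>n}R_m(f)/R_n(f)\le\gamma_p .$$

*In particular, for $p=1$ the bound 2 holds for all densities.*

*Proof of Theorem 3.* Notice that $K_i\le i^{1/8}$, and that the volume of $B_i$ lies between $i^{1/8}$ and $2^di^{1/8}$. Let $\mathcal V_i$ be the space of functions that are constant on the cubes of $B_i$ and vanish off $B_i$. These spaces increase, and the $L_p$ distance $d_i$ from $f$ to $\mathcal V_i$ decreases to 0. Since $f_n\in\mathcal V_n$, we have $d_n\le R_n(f)$.

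Let $T_i$ average a function over each cube of $B_i$ and replace it by 0 off $B_i$. For $g\in\mathcal V_i$ we have $f-T_if=(f-g)-T_i(f-g)$. Applying (2) on each cube gives $\|f-T_if\|_p\le\gamma_pd_i$.

The difference $EK_i-T_if$ is the uniform density on $B_i$ multiplied by $t_i=\int_{B_i^c}f$. For $p>1$ its norm is at most $\eta_i=i^{-(p-1)/(8p)}$. For $p=1$ put $\eta_i=0$, and observe that

$$\|EK_i-f\|_1\le2\int_{B_i}|f-g|+2t_i=2\|f-g\|_1 .$$

In both cases $\|EK_i-f\|_p\le\gamma_pd_i+\eta_i$, with $\sum\eta_i/i<\infty$.

Next, sum $(K_i-EK_i)/i$ over any set of indices in $[2^j,2^{j+1})$. At each $x$, Hoeffding's inequality [10] bounds the $L_p(P)$ norm of this sum by $C2^{-3j/8}$. The sum vanishes off a set of volume $C2^{j/8}$, so its norm in $L_p(P\times dx)$ is at most $C2^{-j/4}$. Adding over $j$, we obtain for all $m>n$

$$H_mR_m(f)\le H_nR_n(f)+\gamma_p(H_m-H_n)d_n+c_n,$$

where $c_n\to0$ does not depend on $m$. Letting $m\to\infty$ and then $n\to\infty$ proves consistency. The same inequality shows that $R_m(f)\le\gamma_pR_n(f)+c_n/H_n$.

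It remains to see that $H_nR_n(f)$ stays away from 0. Fix $i$ such that two cubes of $B_i$ have positive probability. For $n\ge i$,

$$(K_i-EK_i)/i=H_n\big(E\{f_n-f\mid X_i\}-E\{f_n-f\}\big).$$

The left side has a fixed positive norm in $L_p(P\times dx)$. By Jensen's inequality the right side has norm at most $2H_nR_n(f)$. ∎

The estimate (15) converges slowly. Like that of Theorem 2(ii), it is meant to establish sharpness and not for practical use. In $L_2$, however, the familiar estimate (1) will do, with the usual bandwidths.

THEOREM 4. *Let $p=2$. Let $K$ be a square integrable density whose characteristic function $\hat K$ is positive and strictly decreasing along every ray from the origin (e.g., the standard normal density). Let $h_n=cn^{-a}$ with $c>0$ and $0<a<1/d$. There is an $n_0$, depending only on $K$ and $a$, such that for every density $f\in L_2(R^d)$ the estimate* (1) *is consistent and satisfies $R_{n+1}(f)<R_n(f)$ for all $n\ge n_0$.*

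*Proof of Theorem 4.* Let $\varphi$ be the characteristic function of $f$. Put

$$k_i(\xi)=\hat K(h_i\xi),\qquad\bar k_n=n^{-1}\sum_{i\le n}k_i,\qquad b_n=(1-\bar k_n)^2,\qquad v_n=n^{-2}\sum_{i\le n}k_i^2 .$$

By Plancherel's theorem,

(16) $$(2\pi)^dR_n(f)^2=\int\big(b_n|\varphi|^2+v_n(1-|\varphi|^2)\big)\,d\xi .$$

Consistency follows because $b_n\to0$ boundedly and $\int v_n=O(n^{ad-1})$. Since $0\le|\varphi|^2\le1$, it now suffices to show that for large $n$

(17) $$\int\max(b_{n+1}-b_n,\ v_{n+1}-v_n)\,d\xi<0,$$

a condition in which $f$ does not appear.

Substitute $\xi=y/h_n$, which also removes $c$. Then $k_i=\kappa_{i/n}(y)$, where $\kappa_t(y)=\hat K(t^{-a}y)$ is strictly increasing in $t$ for $y\ne0$. With $\bar\kappa=\int_0^1\kappa_t\,dt$, we have for $y\neq0$

$$n(b_{n+1}-b_n)\to-2(1-\bar\kappa)(\kappa_1-\bar\kappa)<0,$$

$$n^2(v_{n+1}-v_n)=\frac{n^2}{(n+1)^2}\Big(k_{n+1}^2-\frac{2n+1}{n^2}\sum_{i\le n}k_i^2\Big)\to\kappa_1^2-2\int_0^1\kappa_t^2\,dt .$$

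Thus $n^2$ times the integrand of (17) converges to the last expression. It is bounded above by the integrable function $\kappa_2^2$, because $b_{n+1}\le b_n$. Since $\int\kappa_t^2\,dy=t^{ad}\int\hat K^2$, Fatou's lemma bounds the upper limit of its integral in $y$ by

$$\Big(1-\frac2{1+ad}\Big)\int\hat K^2<0 .$$

This proves (17). ∎

COROLLARY. *Let $1\le p<\infty$. An estimate that is consistent and monotone at every density in $L_p(R^d)$ exists if and only if $p=2$.*

*Proof.* Necessity follows from Theorem 1. For $p=2$, use the estimate of Theorem 4 when $n\ge n_0$. When $n<n_0$, use $f_{n_0}$ with every observation replaced by $X_1$. This replaces $v_{n_0}$ in (16) by $\bar k_{n_0}^2\ge v_{n_0}$ and leaves $b_{n_0}$ unchanged. ∎

## APPENDIX

LEMMA 1. *Let $g$ and $g^{(j)}$ be densities with $g^{(j)}\le3g$ and $\int_Bg^{(j)}\to\int_Bg$ for every Borel set $B$. If $\Phi=\Phi(X_1,\ldots,X_n)$ and $E_g|\Phi|<\infty$, then $E_{g^{(j)}}\Phi\to E_g\Phi$.*

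*Proof.* The assertion holds for linear combinations of indicators of product sets. These are dense in $L_1(P_g)$, and $E_{g^{(j)}}|\Phi-\Phi'|\le3^nE_g|\Phi-\Phi'|$ for every $\Phi'$. ∎

For a randomized estimate, the lemma is applied after averaging over the randomizing variable.

LEMMA 2. *Let $g$ be a density on $Q$ with values in $[1/2,3/2]$, and let $f=g+\sum_{i=1}^M\xi_iv_i$ be a random density. Assume that the $\xi_i$ are independent with mean zero, and that the $v_i$ have integral zero and vanish off disjoint sets of volume $1/M$. Assume also that $|\xi_iv_i|\le B\delta$, where $\delta\le1$. Let $\Lambda$ be the average over $\xi$ of $\prod_{k\le n}f(X_k)/g(X_k)$. Then, for each integer $q\ge2$,*

$$E_g\{\Lambda^q\}\le\exp(Cn^2\delta^4/M),$$

*where $C$ depends only on $q$ and $B$.*

*Proof.* Taking independent copies $\xi^1,\ldots,\xi^q$ of $\xi$, we have

$$E_g\{\Lambda^q\}=E\Big(1+\sum_iS_i\Big)^n,\qquad S_i=\int g\Big(\prod_{a=1}^q(1+\xi_i^av_i/g)-1\Big).$$

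The $S_i$ are independent with mean zero. The terms linear in $v_i$ integrate to zero, so $|S_i|\le C\delta^2/M$. Since $1+\sum S_i\ge0$, the expectation is at most $\prod_iEe^{nS_i}$. Now apply Hoeffding's bound $Ee^{nS}\le e^{n^2c^2/2}$, valid for centered $S$ with $|S|\le c$ [10]. ∎

In the remaining lemmas, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $L_2(Q)$.

LEMMA 3. *Let $f\in\mathcal C$, and let $g\in L_2(Q)$ be given. Let $P$ be the projection on a symmetric set of at most $D$ frequencies, $D\ge1$. For $N\ge2$ put $\sigma=(D/N)^{1/2}$ and $\tau=D^{1/4}N^{-1/2}$. From $N$ observations one can compute a function $Y$ and a number $\hat a\ge0$ such that*

$$E(\|Y-Pf\|-\sigma)_+\le4\tau,\qquad E\big|\hat a-\|P(f-g)\|\big|\le4\tau .$$

*Proof.* Let $\chi_i(x)=\sum_k\exp(2\pi\sqrt{-1}\,k\cdot(x-X_i))$, the sum being over the given frequencies, and let $\xi_i=\chi_i-Pf$. Then $E\xi_i=0$, $E\|\xi_i\|^2\le D$ and $\|\xi_i\|\le\sqrt D+2$. For every $v$,

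$$E\langle\xi_i,v\rangle^2\le\int(Pv)^2f\le\tfrac32\|v\|^2 .$$

Hence $S=\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle$ satisfies $ES^2\le3N(N-1)D$.

For $Y=N^{-1}\sum\chi_i$ we have $\|Y-Pf\|\le\sigma+2N^{-1/2}+|S|^{1/2}/N$, which gives the first bound.

Next let $a=\|P(f-g)\|$, and let $U$ be the average of $\langle\chi_i-Pg,\chi_{i'}-Pg\rangle$ over $i\ne i'$. Then

$$U-a^2=\frac2N\sum_i\langle\xi_i,P(f-g)\rangle+\frac S{N(N-1)} .$$

The two terms are orthogonal, so $E(U-a^2)^2\le6a^2\tau^2+6\tau^4$. Take $\hat a=(U_+)^{1/2}$. If $a\ge\tau$, use $|\hat a-a|\le|U-a^2|/a$. Otherwise use $|\hat a-a|\le|U-a^2|^{1/2}$. ∎

For $l\ge1$, let $P_l$ be the projection on the frequencies $2^{l-1}\le|k|<2^l$, and let $a_l=\|P_lf\|$. On $F_r$ we have $a_l\le L2^{-r(l-1)}$. Let $\sigma_l,\tau_l,Y_l,\hat a_l$ be given by Lemma 3 with $P=P_l$, $g=0$ and $D=2^{(l+1)d}$. By splitting each sum where its two arguments cross, we find

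(18) $$\sum_l\min(2^{-rl},\sigma_l)\le C\psi_r(N),\qquad\sum_l\min(2^{-rl},\tau_l)\le C\psi_{2r}(N).$$

LEMMA 4. *Let $u\ge s$, $\beta_l=L2^{-u(l-1)}$ and $\Delta=\sum_l(a_l-\beta_l)_+$. From the first $N=2^j$ observations, $j\geq 1$, one can compute $g_j\in\mathcal C$ and $0\le\rho_j\le C\psi_u(N)$ with the following property. For every $f\in F_s$ there are random variables $\zeta_j\ge0$ with $E\zeta_j\le C\psi_{2u}(N)$ for which* (10) *and* (11) *hold.*

*Proof.* Put $b_l=\min(a_l,\beta_l)$ and $\hat b_l=\min(\hat a_l,\beta_l)$. Let $\Pi(v,R)$ be the projection of $v$ on the ball of radius $R$ about 0. It is Lipschitz with constant one in each argument. Define

$$T_j=1+\sum_l\Pi\big(Y_l,(\hat b_l-\sigma_l)_+\big),\qquad\rho_j=\sum_l\big(5\min(\hat b_l,\sigma_l)+4\min(\hat b_l,\sigma_l/\sqrt2)\big).$$

Both series converge because $\hat b_l\le\beta_l$, and $\rho_j\le C\psi_u(N)$ by (18). Let $g_j$ be the $L_2$ projection of $T_j$ on the closed convex set $\mathcal C$. This projection does not increase distances, so it suffices to prove (10) and (11) with $T_j$ in place of $g_j$.

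Put

$$\zeta_j=\sum_l|\hat b_l-b_l|+\sum_{l:\,b_l>\sigma_l}(\|Y_l-P_lf\|-\sigma_l)_+ .$$

In the second sum, $\tau_l\le\sigma_l<\beta_l$. Lemma 3 and (18) thus give

$$E\zeta_j\le8\sum_l\min(\beta_l,\tau_l)\le C\psi_{2u}(N).$$

We compare $T_j$ and $\rho_j$ with the nonrandom quantities

$$\bar T_j=1+\sum_l\Pi\big(P_lf,(b_l-\sigma_l)_+\big),\qquad M_j=\sum_l\min(b_l,\sigma_l).$$

Passing from $j$ to $j+1$ divides each $\sigma_l$ by $\sqrt2$. Also $(b_l-\sigma_l)_+=b_l-\min(b_l,\sigma_l)\le a_l$. It follows that

$$\|\bar T_j-f\|\le\Delta+M_j,\qquad\|\bar T_j-\bar T_{j-1}\|\le M_{j-1}-M_j,\qquad\sum_{l:\,b_l>\sigma_l}\sigma_l\le4(M_j-M_{j+1}).$$

In $T_j$, replace first $\hat b_l$ by $b_l$ and then $Y_l$ by $P_lf$. The second replacement affects only the levels with $b_l>\sigma_l$. Together with the definition of $\rho_j$, this gives

$$\|T_j-\bar T_j\|\le\zeta_j+4(M_j-M_{j+1}),\qquad|\rho_j-5M_j-4M_{j+1}|\le9\zeta_j .$$

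Consequently,

$$\|T_j-T_{j-1}\|\le5(M_{j-1}-M_j)+4(M_j-M_{j+1})+\zeta_{j-1}+\zeta_j\le\rho_{j-1}-\rho_j+10(\zeta_{j-1}+\zeta_j),$$

which is (10). Similarly, $\|T_j-f\|+\rho_j\le\Delta+10\zeta_j+10M_j$. On $F_r$ we have $M_j\le C\psi_r(N)$ by (18), and (11) follows. ∎

LEMMA 5. *Let $\Delta$ be as in Lemma 4, $N=2^j$ and $e_j=j\psi_{2s}(N)$. Let $q\in\mathcal C$ be computed from $X_1,\ldots,X_N$. For all $j$ beyond a bound depending only on $d,L,s$, there are statistics $\Delta_j,\omega_j$ of $X_1,\ldots,X_{2N}$ such that for every $f\in F_s$, with probability at least $1-2/N$,*

$$|\Delta_j-\Delta|\le e_j\qquad\text{and}\qquad\|q-f\|\le\omega_j\le\|q-f\|+2e_j .$$

*Proof.* Condition on $q$. We first estimate $\Delta$ and $\|q-f\|$ from $N'\ge2$ new observations, each with an expected absolute error of at most $C\psi_{2s}(N')$.

For $\Delta$, use $\sum_l(\min(\hat a_l,\alpha_l)-\beta_l)_+$, where $\alpha_l=L2^{-s(l-1)}\ge a_l$. The $l$-th term errs by at most $\min(\alpha_l,|\hat a_l-a_l|)$, so Lemma 3 and (18) apply.

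For $\|q-f\|$, let $P$ be the projection on $|k|<2^l$, with $2^l$ of the order $(N')^{2/(4s+d)}$. Take $\hat a$ from Lemma 3 with $g=q$, and use $(\hat a^2+\|q-Pq\|^2)^{1/2}$. Since $\|f-Pf\|\le L2^{-sl}$, its expected error is at most $4\tau_l+L2^{-sl}\le C\psi_{2s}(N')$.

Now form $8j$ disjoint groups of size $N'=\lfloor N/(8j)\rfloor$ from $X_{N+1},\ldots,X_{2N}$. For large $j$, the expected errors in each group are at most $C\sqrt j\,\psi_{2s}(N)\le e_j/4$. By Markov's inequality, each error exceeds $e_j$ with probability at most $1/4$. By Hoeffding's inequality, the median over the groups errs by more than $e_j$ with probability at most $\exp(-j)\le1/N$. Let $\Delta_j$ be the first median, and let $\omega_j$ be the second median plus $e_j$. ∎
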